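\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Online Mean-Field Neural Networks at Every Temperature:\\ Sharp Regret in Diffusion Environments}
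\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-layer neural network is trained by noisy gradient descent on data that follow a diffusion. Bayraktar, Han and Zhang bounded its dynamic regret from above under a high-temperature condition. We remove the condition and determine the regret to leading order. For every positive temperature and weight decay, the mean-field dynamic regret on $[0,T]$ equals one quarter of the expected Wasserstein quadratic variation of the moving minimizer, up to $O(1+\varepsilon^{3/2}T)$. Here $\varepsilon$ bounds the drift and covariance of the data, and the quadratic variation has order $\varepsilon T$ in nondegenerate environments. The formula extends to $N$ neurons, and the finite-width term in the regret bound improves from $T/N$ to the optimal order $T/N^2$. We show that an exponential dependence on the inverse temperature is unavoidable. At high temperature, we also prove that the static regret stays bounded without displacement convexity.
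\\[2ex]
\noindent\textbf{Keywords}: Online learning, mean-field Langevin dynamics, regret lower bounds, Wasserstein information matrix, R\'enyi divergence.
\\[2ex]
\noindent\textbf{Mathematics Subject Classification}: 60H30, 60J60, 49Q22, 68T07.
\end{abstract}

\section{Introduction}

A model trained on a live data stream is always somewhat out of date. Each gradient step moves it toward the current optimum, and the optimum moves in the meantime. Dynamic regret is the accumulated cost of this lag. To choose a learning rate or a network width, one needs to know how the cost depends on the speed of the data and on the number of neurons.

\citet{BHZ}, cited below as BHZ, posed this question for two-layer networks with weight decay $\lambda$ and temperature $\beta$, trained on an It\^o process. Let $\varepsilon$ bound the drift and covariance of that process. Their main dynamic regret estimate, Theorem 4.13, has the form $\cR_D(T)\le C(1+(\varepsilon+\varepsilon^2)T)$. It requires
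\begin{equation}\label{eq:hightemp}
\alpha\beta^2>8C_\sigma^2C_1^2,
\end{equation}
where $\alpha$ is a log-Sobolev constant and $C_\sigma,C_1$ bound the neuron and its gradient. For width $N$, they impose a second condition of this kind and add a term of order $T/N$. For fixed $\lambda$, condition \eqref{eq:hightemp} fails when the noise is small, as it is in their experiments. BHZ list the relaxation of both conditions, and lower bounds on the regret, as open problems.

We solve these two problems for the same algorithm and the same notions of regret, under weaker smoothness assumptions. The results are the following.
\begin{itemize}
\item[(1)] For all $\beta,\lambda>0$, Theorem \ref{thm:main} gives an explicit upper bound and the two-sided estimate
\[
\Big|\cR_D(T)-\tfrac14\E[\mu^*]_T\Big|\le C\big(1+\varepsilon^{3/2}T\big).
\]
Here $[\mu^*]_T$ is the quadratic variation of the instantaneous minimizer in the Wasserstein metric. The constant does not depend on the horizon, on $\varepsilon$, or on the dimensions.

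\item[(2)] Proposition \ref{prop:linear} shows that the dynamic regret is linear whenever $\E[\mu^*]_T$ is, however large $\varepsilon$ may be. Proposition \ref{prop:exp} gives an example in which the coefficient of $\varepsilon T$ is at least $e^{1/(3\beta)}$ for small $\beta$.

\item[(3)] For each $\lambda>0$ and all sufficiently large $\beta$, Theorem \ref{thm:static} bounds the static regret by a constant along every data path. BHZ obtain a constant under displacement convexity, and a bound linear in $T$ otherwise.

\item[(4)] Theorem \ref{thm:particle} extends (1) to every width $N\ge2$ at every temperature. In particular, the marginal-law regret is $O(1+(\varepsilon+N^{-2})T)$. Proposition \ref{prop:N2} shows that $N^{-2}$ cannot be improved.

\item[(5)] Theorem \ref{thm:emp} bounds the empirical regret without entropy by $O(1+(\varepsilon+N^{-1})T)$ at every temperature. For small $\varepsilon$, the high-temperature bound of BHZ has $\sqrt\varepsilon$ in place of $\varepsilon$.
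\end{itemize}

Several of our tools are known. The Polyak--{\L}ojasiewicz (PL) inequality at arbitrary temperature is due to \citet{NWS} and \citet{Chizat}. The defective logarithmic Sobolev inequality (LSI) for the particle system follows the argument of \citet{CRW}; see \citet{Wang} and \citet{CNZ} for tight versions. The decay of R\'enyi divergence under an LSI comes from \citet{VW}. \citet{XZZ} apply it to non-interacting Langevin dynamics whose target is smooth or piecewise constant in time. \citet{WC} analyze mean-field Langevin dynamics near a fixed equilibrium, and constant static regret under displacement convexity goes back to \citet{Guo}.

The leading term in (1) has two precedents. For quadratic losses in finite dimensions, it corresponds to the lag error of an adaptive filter \citep{Widrow}. The metric that defines it is the Wasserstein information matrix \citep{LZ}, which also governs dissipation under slow, smooth driving in stochastic thermodynamics \citep{SC,ZD}. As for (4), the rate $N^{-2}$ in relative entropy was discovered by \citet{Lacker}. Its time-uniform versions in \citet{LLF} and \citet{AL} assume weak interaction, an assumption that \citet{RW} remove for Gibbs measures. We obtain this rate out of equilibrium by comparing one neuron with the current minimizer instead of with the mean-field flow. The key step is Lemma \ref{lem:corr}, which replaces the hierarchy of marginals used in those works.

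Section \ref{sec:form} recalls the model, and Section \ref{sec:prop} proves pathwise tracking estimates. Sections \ref{sec:mf} and \ref{sec:part} contain the mean-field and particle regret bounds. Section \ref{sec:future} describes what is left open. The proofs are collected in the appendix.

{\bf Notation}. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\nabla$ for the gradient in the parameter $\theta$, and $D_v$ for the derivative in the data variable $z$ along a vector $v$. We set $\ang{\mu,f}=\int f\,d\mu$ and identify measures with their densities. Relative entropy and Fisher information are denoted by $\KL{\rho}{\mu}$ and $I(\rho|\mu)=\int|\nabla\log(\rho/\mu)|^2d\rho$. A measure $\mu$ satisfies $LSI(\alpha)$ if $\KL{\rho}{\mu}\le I(\rho|\mu)/(2\alpha)$ for all $\rho$, or equivalently $\Ent_\mu(f^2)\le\frac2\alpha\int|\nabla f|^2d\mu$ for all $f$. This implies the Poincar\'e inequality $\Var_\mu f\le\frac1\alpha\int|\nabla f|^2d\mu$.

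\section{Formulation}\label{sec:form}

The data $Z_t=(X_t,Y_t)\in\R^n\times\R$ satisfy
\[
dZ_t=b_t\,dt+\Sigma_t\,dW_t,
\]
where $W$ is a Brownian motion and $b,\Sigma$ are progressively measurable. The training noise and the initial parameters are independent of the data. Expectation over the data is written $\E$, and expectation over the training randomness is written $\E_B$. A neuron is a function $\sigma:\R^n\times\R^d\to\R$, and we abbreviate $\sigma^x=\sigma(x,\cdot)$. Two assumptions are in force throughout.

\begin{assumption}\label{A:sigma}
The function $\sigma$ is of class $C^2$, with $|\sigma|\le C_\sigma$, with $|\nabla\sigma|,|D_x\sigma|\le C_1$, and with $|D^2_{xx}\sigma|,|D^2_{x\theta}\sigma|,|D^2_{\theta\theta}\sigma|\le C_2$.
\end{assumption}

\begin{assumption}\label{A:data}
The data take values in $\cZ:=\R^n\times[-C_z,C_z]$. For some $\varepsilon\ge0$, the process $\Lambda_t:=|b_t|+|\Sigma_t|^2$ satisfies $\E[\Lambda_t^2]\le\varepsilon^2$ for all $t$.
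\end{assumption}

Assumptions 3.1 and 3.2 of BHZ imply these, with $\varepsilon=(3+\sqrt n)C_{b,\Sigma}$ in their notation. We need neither third derivatives nor decay of the Hessian. Set
\[
C_\ell:=C_\sigma+C_z,\qquad C_{osc}:=\frac{4C_\sigma C_\ell}{\beta},\qquad \alpha:=\frac\lambda\beta e^{-C_{osc}},\qquad a:=\alpha\beta .
\]
The letter $C$, and the constant implied by $O(\cdot)$ in the proofs, may change between occurrences. They depend only on $\beta,\lambda,C_\sigma,C_z,C_1,C_2$.

\subsection{Finite and mean-field neural networks}

Let $\gamma$ be the centered Gaussian measure on $\R^d$ with covariance $(\beta/\lambda)I$. For $N\ge2$, the neurons start independently from $\gamma$ and follow
\begin{equation}\label{eq:particle}
d\theta^i_t=-\Big[\lambda\theta^i_t+2\Big(\frac1{N-1}\sum_{j\ne i}\sigma^{X_t}(\theta^j_t)-Y_t\Big)\nabla\sigma^{X_t}(\theta^i_t)\Big]dt+\sqrt{2\beta}\,dB^i_t ,
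\end{equation}
with independent Brownian motions $B^i$. Given the data, let $P^N_t$ be their joint law, $\rho^{1,N}_t$ the law of $\theta^1_t$, and $\hat\rho^N_t$ their empirical measure. The mean-field network solves
\begin{equation}\label{eq:mf}
\partial_t\rho_t=\beta\Delta\rho_t+\nabla\cdot\Big(\big[\lambda\theta+2(\ang{\rho_t,\sigma^{X_t}}-Y_t)\nabla\sigma^{X_t}\big]\rho_t\Big),\qquad\rho_0=\gamma .
\end{equation}
For each data path the coefficients are Lipschitz, so both systems are well posed and depend on the data in a non-anticipative way \citep{Sznitman}.

\subsection{Regret}

For $z=(x,y)$, the cost and the free energy are
\[
U(\rho,z):=\ang{\rho,\sigma^x}^2-2y\ang{\rho,\sigma^x}+\frac\lambda2\ang{\rho,|\theta|^2},\qquad F(\rho,z):=U(\rho,z)+\beta\int\rho\log\rho .
\]
Up to a term that does not involve $\rho$, the free energy equals
\begin{equation}\label{eq:Falt}
(\ang{\rho,\sigma^x}-y)^2+\beta\KL{\rho}{\gamma}.
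\end{equation}
Let $\mu^z$ be its minimizer. Put $\mu^*_t:=\mu^{Z_t}$ and $G(\rho,z):=F(\rho,z)-F(\mu^z,z)$.

\begin{definition}[BHZ, Definitions 2.1--2.4]
The dynamic, marginal-law and empirical regrets are
\begin{gather*}
\cR_D(T):=\E\int_0^TG(\rho_t,Z_t)\,dt,\qquad \cR_{\rm law}(T;N):=\E\int_0^TG(\rho^{1,N}_t,Z_t)\,dt,\\
\cR_{\rm em}(T;N):=\E\,\E_B\int_0^T\big(U(\hat\rho^N_t,Z_t)-U(\mu^*_t,Z_t)\big)dt .
\end{gather*}
The static regret is $\cR_S(T):=\E\int_0^T(F(\rho_t,Z_t)-F(\rho^*,Z_t))dt$, where $\rho^*$ minimizes $\int_0^TF(\cdot,Z_t)dt$.
\end{definition}

\section{Properties of the mean-field and particle dynamics}\label{sec:prop}

In this section we fix an arbitrary continuous data path in $\cZ$. Its semimartingale structure plays no role yet.

\subsection{Functional inequalities}

Part 1 of the next lemma is contained in Lemmas 4.9 and 4.10 of BHZ. Part 3 is the inequality of \citet{NWS} and \citet{Chizat}.

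\begin{lemma}\label{lem:eq}
Let $z=(x,y)\in\cZ$.
\begin{enumerate}
\item We have $\mu^z\propto\exp(-2\ell(z)\sigma^x/\beta)\gamma$ with $\ell(z)=\ang{\mu^z,\sigma^x}-y$. This measure satisfies $LSI(\alpha)$, and
\begin{equation}\label{eq:decomp}
G(\rho,z)=\ang{\rho-\mu^z,\sigma^x}^2+\beta\KL{\rho}{\mu^z}.
\end{equation}
\item The density $\mu^z/\gamma$ lies in $[e^{-C_{osc}},e^{C_{osc}}]$ and is $C^2$ in $z$. Its first two derivatives along unit vectors are bounded by $C$.
\item Let $\cV(\rho,z):=\beta\nabla\log(\rho/\gamma)+2(\ang{\rho,\sigma^x}-y)\nabla\sigma^x$. If $I(\rho|\gamma)<\infty$, then
\begin{equation}\label{eq:PL}
G(\rho,z)\le\frac1{2a}\|\cV(\rho,z)\|^2_{L^2(\rho)}.
\end{equation}
\end{enumerate}
\end{lemma}

BHZ use \eqref{eq:hightemp} in their Theorem 4.13 only to obtain a PL constant $C_{PL}$, which exceeds $1/a$. By \eqref{eq:PL}, their bound remains true for all $\beta,\lambda>0$ with $1/(2a)$ in place of $C_{PL}$. This substitution gives no lower bound and says nothing about finite width. For finite width we use the Gibbs measure
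\[
\pi^z\propto\exp\Big(-\frac N\beta\Big(\frac1N\sum_{i=1}^N\sigma^x(\theta^i)-y\Big)^2\Big)\gamma^{\otimes N}.
\]

\begin{lemma}\label{lem:dLSI}
For $z\in\cZ$ we have $\pi^z\le e^{C_\sigma^2/\beta}(\mu^z)^{\otimes N}$. Every probability measure $P$ on $(\R^d)^N$ satisfies
\[
\KL{P}{\pi^z}\le\frac1{2\alpha}I(P|\pi^z)+\frac{5C_\sigma^2}\beta .
\]
\end{lemma}

\subsection{Correlation between neurons}

We treat all widths at once. For $N<\infty$, put
\[
\nu_t:=\rho^{1,N}_t,\qquad\xi_t(\theta):=\E_B[\sigma^{X_t}(\theta^2_t)\mid\theta^1_t=\theta]-\ang{\nu_t,\sigma^{X_t}}.
\]
For $N=\infty$, put $\nu_t:=\rho_t$, $\xi_t:=0$ and $1/N:=0$. By It\^o's formula and exchangeability, in both cases
\begin{equation}\label{eq:nu}
\partial_t\nu_t=\beta\Delta\nu_t+\nabla\cdot\Big(\big[\lambda\theta+2(\ang{\nu_t,\sigma^{X_t}}+\xi_t-Y_t)\nabla\sigma^{X_t}\big]\nu_t\Big)
\end{equation}
in the sense of distributions. Finite width therefore enters only through $\xi_t$.

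Suppose that the joint law is within $N\delta$ of a product measure in relative entropy. Subadditivity and Pinsker's inequality then bound $\xi_t$ by a multiple of $\sqrt\delta$. The following lemma shows that the same hypothesis in R\'enyi divergence gives a multiple of $\delta$.

\begin{lemma}\label{lem:corr}
Let $(\theta^1,\dots,\theta^N)$, $N\ge2$, have an exchangeable law $P$ with first marginal $\nu$. Suppose that for some probability measure $\mu$ and some $\delta\ge1/N$,
\[
\log\int\Big(\frac{dP}{d\mu^{\otimes N}}\Big)^2d\mu^{\otimes N}\le N\delta .
\]
If $|\varphi|\le M$, then $\xi(\theta):=\E_P[\varphi(\theta^2)\mid\theta^1=\theta]-\ang{\nu,\varphi}$ satisfies $\|\xi\|_{L^2(\nu)}\le14M\delta$.
\end{lemma}

\subsection{Pathwise tracking}

Let $c:=a/32$. We measure the recent movement of the data by
\[
\omega_t:=e^{-ct}+\int_0^te^{-c(t-s)}\big(1\wedge|Z_t-Z_s|^2\big)ds,\qquad\delta_t:=\omega_t+\frac1N .
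\]
Both quantities are bounded by $C$.

\begin{theorem}\label{thm:track}
Let $\beta,\lambda>0$ and $2\le N\le\infty$, and set $u_t:=\nu_t/\mu^*_t-1$. For all $t\ge0$,
\begin{align}
G(\nu_t,Z_t)+\|u_t\|^2_{L^2(\mu^*_t)}&\le C(\omega_t+N^{-2}),\label{eq:track1}\\
\|u_t\|^2_{L^4(\mu^*_t)}+\|(1+u_t)\xi_t\|_{L^2(\mu^*_t)}&\le C\delta_t .\label{eq:track2}
\end{align}
In the mean-field case, with $L:=2(C_1^2+C_1+C_\ell C_2)$,
\begin{equation}\label{eq:track3}
G(\rho_t,Z_t)\le C_\ell^2e^{-at}+\frac{L^2}2\int_0^te^{-a(t-s)}|Z_t-Z_s|^2ds .
\end{equation}
\end{theorem}

The proof fixes the benchmark at its terminal value $\mu^*_t$ on the whole interval $[0,t]$. The past data then act as a small error in the drift, and the benchmark is never differentiated.

\section{Regret in the mean-field case}\label{sec:mf}

By \eqref{eq:track1}, the gap $G$ is bounded, so the regret is at most $CT$ for any data. The question is the size of the coefficient of $T$.

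\subsection{The dual-norm method for dynamic regret}

\begin{definition}
The Wasserstein information matrix $g(z)$ of the family $(\mu^z)$ is the symmetric matrix given by
\begin{equation}\label{eq:g}
v^\top g(z)v:=\sup\Big\{\ang{D_v\mu^z,f}^2:\ f\in H^1(\gamma),\ \int|\nabla f|^2d\mu^z\le1\Big\},\qquad v\in\R^{n+1}.
\end{equation}
The Wasserstein quadratic variation of the benchmark is
\[
[\mu^*]_T:=\int_0^T\tr\big(g(Z_t)\Sigma_t\Sigma_t^\top\big)dt .
\]
\end{definition}

The right side of \eqref{eq:g} is the squared $\dot H^{-1}(\mu^z)$ norm of $D_v\mu^z$. This norm is the infinitesimal form of the quadratic Wasserstein distance \citep{OV}.

\begin{lemma}\label{lem:g}
For $z\in\cZ$ and $|v|=1$, with $s^2:=\Var_{\mu^z}\sigma^x$,
\[
v^\top g(z)v\le\frac{4(3C_\ell C_1+C_\sigma)^2}{\alpha\beta^2},\qquad C_1^2\,g_{yy}(z)\ge\Big(\frac{2s^2}{\beta+2s^2}\Big)^2 .
\]
\end{lemma}

Thus $\E[\mu^*]_T\le C\varepsilon T$, and $g(z)\neq0$ unless $\sigma^x$ is constant. We can now state the main result.

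\begin{theorem}\label{thm:main}
For all $\beta,\lambda>0$ and $T\ge0$,
\begin{equation}\label{eq:explicit}
\cR_D(T)\le\frac{C_\ell^2}a+L^2\Big(\frac\varepsilon{a^2}+\frac{2\varepsilon^2}{a^3}\Big)T
\end{equation}
and
\begin{equation}\label{eq:main}
\Big|\cR_D(T)-\frac14\E[\mu^*]_T\Big|\le C\big(1+\varepsilon^{3/2}T\big).
\end{equation}
\end{theorem}

For slow data and long horizons, \eqref{eq:main} identifies the coefficient of $\varepsilon T$ in each environment separately. Neither the log-Sobolev constant nor the PL constant appears in it. The drift of the data matters only through the states that the data visit.

The factor $1/4$ arises as follows. Let $V_t$ be half the squared $\dot H^{-1}(\mu^*_t)$ norm of $\rho_t-\mu^*_t$. Up to terms of higher order, training decreases $V_t$ at rate $2G(\rho_t,Z_t)$, and the It\^o correction increases it by $\frac12d[\mu^*]_t$. Since $V_t$ is bounded, the two effects must balance. Theorem \ref{thm:track} controls the higher-order terms.

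A learning rate $\kappa>0$ multiplies the right side of \eqref{eq:mf} by $\kappa$. A change of time reduces this case to Theorem \ref{thm:main} with $(\varepsilon/\kappa,\kappa T)$ in place of $(\varepsilon,T)$. The regret is then $\E[\mu^*]_T/(4\kappa)$, with an error of at most $C(\kappa^{-1}+(\varepsilon/\kappa)^{3/2}T)$. So the theorem also describes fast learning in a fixed environment.

\subsection{Lower bounds}

The lower bound contained in \eqref{eq:main} is informative when $\varepsilon$ is small. A weaker one holds at every speed.

\begin{proposition}\label{prop:linear}
We have $\E[\mu^*]_T\le C+C(1+\varepsilon)T^{5/6}\cR_D(T)^{1/6}$. Hence $\liminf_{T\to\infty}\E[\mu^*]_T/T>0$ implies $\liminf_{T\to\infty}\cR_D(T)/T>0$.
\end{proposition}

The constants in \eqref{eq:explicit} grow exponentially in $1/\beta$. The next example, which satisfies the standing assumptions of BHZ, shows that such growth does occur.

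\begin{proposition}\label{prop:exp}
Let $n=d=1$, $\lambda=1$, and
\[
\sigma(x,\theta)=e^{-\theta^2}+\sin x\tanh\theta,\qquad X_t=\sqrt\varepsilon\,W_t,\qquad Y_t=-3 .
\]
For all sufficiently small $\beta$,
\[
\lim_{\varepsilon\downarrow0}\ \liminf_{T\to\infty}\frac{\cR_D(T)}{\varepsilon T}\ge e^{1/(3\beta)} .
\]
\end{proposition}

In this example the minimizer has two wells, and the data shift mass from one to the other. The learner can follow only by moving neurons across the barrier.

\subsection{The dual-norm method for static regret}

The same norm can be centered at the hindsight optimizer $\rho^*$. The resulting argument is pathwise, so it does not matter that $\rho^*$ depends on future data.

\begin{theorem}\label{thm:static}
Suppose $\alpha\beta^2\ge(64C_\ell C_1)^2$, and let $\varkappa:=e^{C_{osc}}-1$. For every continuous path in $\cZ$ and every $T>0$,
\[
\int_0^T\big(F(\rho_t,Z_t)-F(\rho^*,Z_t)\big)dt\le\frac{\varkappa^2+4\varkappa^4}{2\alpha}.
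\]
In particular, the same bound holds for $\cR_S(T)$.
\end{theorem}

The hypothesis has the form \eqref{eq:hightemp} with a larger constant. For fixed $\lambda$ it holds for all large $\beta$, and the bound is asymptotic to $8C_\sigma^2C_\ell^2/(\lambda\beta)$ as $\beta\to\infty$. In this regime, the bound in Theorem 4.17 of BHZ grows linearly in $T$.

Displacement convexity can fail at every temperature, so Theorem \ref{thm:static} is not covered by their Theorem 4.5. Take the neuron of Proposition \ref{prop:exp} at $z=(0,-3)$, and translate a narrow centered density by $r$. The entropy does not change. As the density concentrates, $U$ tends to $(e^{-r^2}+3)^2-9+r^2/2$, whose second derivative at $r=0$ is $-15$.

\section{Regret in the particle case}\label{sec:part}

The results of this section do not rely on time-uniform propagation of chaos. This is why they need no restriction on the temperature.

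\subsection{Marginal-law regret}

\begin{theorem}\label{thm:particle}
For all $\beta,\lambda>0$, $N\ge2$ and $T\ge0$,
\begin{equation}\label{eq:lawupper}
\cR_{\rm law}(T;N)\le C\Big(1+\Big(\varepsilon+\frac1{N^2}\Big)T\Big)
\end{equation}
and
\begin{equation}\label{eq:lawsharp}
\Big|\cR_{\rm law}(T;N)-\frac14\E[\mu^*]_T\Big|\le C\Big(1+\Big(\sqrt\varepsilon+\frac1N\Big)\Big(\varepsilon+\frac1N\Big)T\Big).
\end{equation}
\end{theorem}

A width of order $\varepsilon^{-1/2}$ therefore attains the mean-field rate $\varepsilon T$. If $\varepsilon\to0$ and $N\sqrt\varepsilon\to\infty$, the leading coefficient is also the mean-field one. To reach the same rate, Theorem 5.2 of BHZ needs a width of order $\varepsilon^{-1}$. The term $T/N^2$ is present even for constant data.

\begin{proposition}\label{prop:N2}
Let $Z_t\equiv z=(x,y)$, where $\sigma^x$ is not constant. There is $c_0>0$ such that
\[
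\liminf_{T\to\infty}\frac{\cR_{\rm law}(T;N)}T\ge\frac{c_0}{N^2}\qquad\text{for all }N\ge2 .
\]
\end{proposition}

\subsection{Empirical regret without entropy}

The measure $\mu^*_t$ does not minimize $U$, so the gap in $U$ contains a term linear in $\nu_t-\mu^*_t$. Bounding its absolute value leads to the order $\sqrt\varepsilon\,T$, as in Theorem 5.6 of BHZ. We show that most of this term cancels on averaging.

\begin{theorem}\label{thm:emp}
For all $\beta,\lambda>0$, $N\ge2$ and $T\ge0$,
\[
|\cR_{\rm em}(T;N)|\le C\sqrt d\,\Big(1+\Big(\varepsilon+\frac1N\Big)T\Big).
\]
\end{theorem}

\section{Future directions}\label{sec:future}

Three questions are left open. First, we have not shown that the remainder $\varepsilon^{3/2}T$ in \eqref{eq:main} is optimal, and we have not tracked how its constant depends on $\beta$. Second, Theorem \ref{thm:particle} does not say that $\rho^{1,N}_t$ converges to $\rho_t$ uniformly in time for fixed $\varepsilon$. We do not know whether this holds at low temperature. Third, Theorem \ref{thm:static} is the only regret bound here that needs a high temperature, and the exact range of parameters with bounded static regret is unknown.

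\appendix

\section{Proofs of Section \ref{sec:prop}}

\subsection{Functional inequalities and correlations}

We use two standard facts. The Gaussian measure $\gamma$ satisfies $LSI(\lambda/\beta)$. Multiplying a measure by $e^{-\psi}$ and normalizing reduces its LSI constant by a factor of at most $e^{\sup\psi-\inf\psi}$ \citep{HS}. Hence a measure proportional to $e^{-\psi}\gamma$ satisfies $LSI(\alpha)$ whenever the oscillation of $\psi$ is at most $C_{osc}$.

\begin{proof}[{\bf Proof of Lemma \ref{lem:eq}}]
For $l\in\R$, let $\gamma^{x,l}\propto e^{-2l\sigma^x/\beta}\gamma$. If $|l|\le C_\ell$, the exponent has oscillation at most $C_{osc}$. The function $(l,z)\mapsto l+y-\ang{\gamma^{x,l},\sigma^x}$ is $C^2$, and its $l$-derivative is $1+\frac2\beta\Var_{\gamma^{x,l}}\sigma^x\ge1$. It therefore has a unique zero $\ell(z)$, which is $C^2$ in $z$ and satisfies $|\ell|\le C_\ell$ on $\cZ$. For $|l|\le C_\ell$, the first and second directional derivatives of this function are bounded by $C$. Implicit differentiation gives the same bound for $\ell$. Thus $\mu:=\gamma^{x,\ell(z)}$ has the properties in part 2 and satisfies $LSI(\alpha)$.

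Put $J=\ang{\rho-\mu,\sigma^x}$. Then
\[
\beta\KL\rho\gamma-\beta\KL\mu\gamma=\beta\KL\rho\mu-2\ell J,\qquad(\ell+J)^2-\ell^2=2\ell J+J^2 .
\]
Adding these and using \eqref{eq:Falt} shows that $\mu=\mu^z$ and proves \eqref{eq:decomp}.

For part 3, let $l=\ang{\rho,\sigma^x}-y$ and $\tilde\rho=\gamma^{x,l}$, so that $\cV(\rho,z)=\beta\nabla\log(\rho/\tilde\rho)$. By convexity of the square,
\[
G(\rho,z)\le2lJ+\beta\KL\rho\gamma-\beta\KL\mu\gamma=\beta\KL\rho{\tilde\rho}-\beta\KL\mu{\tilde\rho}\le\frac\beta{2\alpha}I(\rho|\tilde\rho).
\]
This is \eqref{eq:PL}.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:dLSI}}]
Write $\mu=\mu^z$, $s_i=\sigma^x(\theta^i)-\ang{\mu,\sigma^x}$ and $S=\sum_is_i$. Expanding the square gives
\[
\pi^z=\Xi^{-1}e^{-S^2/(\beta N)}\mu^{\otimes N},\qquad e^{-C_\sigma^2/\beta}\le\Xi\le1,
\]
where the lower bound on $\Xi$ is Jensen's inequality. This proves the first claim.

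Assume $I(P|\pi^z)<\infty$. Let $P_i$ and $\pi_i$ be the conditional laws of $\theta^i$ given the other coordinates under $P$ and $\pi^z$. The exponent in the definition of $\pi^z$ is $2C_\ell/\beta$-Lipschitz as a function of $\sigma^x(\theta^i)\in[-C_\sigma,C_\sigma]$. Hence $\pi_i$ satisfies $LSI(\alpha)$, and
\[
I(P|\pi^z)=\sum_i\E_PI(P_i|\pi_i)\ge2\alpha\sum_i\E_P\KL{P_i}{\pi_i}.
\]
We have $\pi_i\propto e^{-k_i}\mu$ with $k_i=(2s_i(S-s_i)+s_i^2)/(\beta N)$. The integral of $k_i$ against $\mu(d\theta^i)$ is at most $C_\sigma^2/(\beta N)$. Jensen's inequality, applied to the normalizing constant, gives
\[
\KL{P_i}{\pi_i}\ge\KL{P_i}\mu+\ang{P_i,k_i}-\frac{C_\sigma^2}{\beta N}.
\]
By tensorization of entropy, $\sum_i\E_P\KL{P_i}\mu\ge\KL P{\mu^{\otimes N}}$. Also
\[
\sum_ik_i=\frac{2S^2-\sum_is_i^2}{\beta N}\ge\frac{S^2}{\beta N}-\frac{4C_\sigma^2}\beta .
\]
Since $\Xi\le1$, we conclude that
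\[
\sum_i\E_P\KL{P_i}{\pi_i}\ge\KL P{\mu^{\otimes N}}+\frac{\E_PS^2}{\beta N}-\frac{5C_\sigma^2}\beta\ge\KL P{\pi^z}-\frac{5C_\sigma^2}\beta .\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:corr}}]
Let $k=\lfloor N/2\rfloor\ge N/3$, and set
\[
\Theta=(\theta^2,\dots,\theta^{k+1}),\qquad S=\frac1k\sum_{j=2}^{k+1}\varphi(\theta^j)-\ang{\mu,\varphi}.
\]
By exchangeability, $\xi(\theta)=\E_P[S\mid\theta^1=\theta]-\E_PS$.

{\bf Step 1: Concentration}. Under $\mu^{\otimes N}$, Hoeffding's lemma shows that $S$ is sub-Gaussian with variance proxy $M^2/k$. Hence $\int e^{kS^2/(4M^2)}d\mu^{\otimes N}\le\sqrt2$. By Cauchy--Schwarz and $N\delta\ge1$,
\[
\E_Pe^{kS^2/(8M^2)}\le2^{1/4}e^{N\delta/2}\le e^{N\delta}.
\]
Jensen's inequality with the power $1/(N\delta)\le1$ gives $\E_P\exp(S^2/(24M^2\delta))\le e$.

{\bf Step 2: Mutual information}. Let $H_j$ be the entropy of the $j$-th marginal of $P$ relative to $\mu^{\otimes j}$. By Jensen's inequality, $H_N\le N\delta$. The increment $H_{j+1}-H_j$ is the mean entropy, relative to $\mu$, of the law of $\theta^1$ given $j$ other coordinates. By convexity it is nondecreasing in $j$. The mutual information of $\theta^1$ and $\Theta$ is therefore
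\[
H_{k+1}-H_k-H_1\le\frac{H_N}{N-k}\le2\delta .
\]

{\bf Step 3: Conclusion}. The weighted Pinsker inequality of \citet{BV} states that, for probability measures $p,p'$ and measurable $\psi$,
\[
\Big(\int|\psi|\,d|p'-p|\Big)^2\le2\Big(1+\log\int e^{\psi^2}dp\Big)\KL{p'}p .
\]
Take $\psi=S/\sqrt{24M^2\delta}$. Let $p$ be the law of $\Theta$, and let $p'$ be its law given $\theta^1=\theta$. Step 1 yields $\xi(\theta)^2\le96M^2\delta\,\KL{p'}p$. The $\nu$-average of the last entropy is the mutual information in Step 2. Thus $\|\xi\|_{L^2(\nu)}^2\le192M^2\delta^2$.
\end{proof}

\subsection{Dissipation estimates}

The first lemma justifies the time derivatives used below. In it, $\gamma$ denotes the centered Gaussian measure with covariance $(\beta/\lambda)I$ in any dimension.

\begin{lemma}\label{lem:calc}
Let $v_t(\theta)$ be a bounded measurable vector field. Let $(P_t)$ be a weakly continuous curve of probability measures, with locally bounded first moments, that solves
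\[
\partial_tP_t=\beta\Delta P_t+\nabla\cdot((\lambda\theta+v_t)P_t),\qquad P_0=\gamma .
\]
Let $\pi=e^{-\psi}\gamma$ be a probability measure with $\psi$ bounded and Lipschitz. Put $w_t=v_t-\beta\nabla\psi$.
\begin{enumerate}
\item The density $f_t=P_t/\pi$ belongs to $L^2_{loc}([0,\infty);H^1(\pi))$, and $\partial_tP\in L^2_{loc}([0,\infty);H^1(\pi)^*)$. For almost every $t$ and all $\varphi\in H^1(\pi)$,
\begin{equation}\label{eq:weak}
\ang{\partial_tP_t,\varphi}=-\int\nabla\varphi\cdot(\beta\nabla f_t+f_tw_t)\,d\pi .
\end{equation}
\item If $\Phi(r)$ is $r\log r$, $r^4$ or $(r-1)^4$, then $\int\Phi(f_t)d\pi$ is locally absolutely continuous and
\begin{equation}\label{eq:chain}
\frac d{dt}\int\Phi(f_t)\,d\pi=-\int\Phi''(f_t)\nabla f_t\cdot(\beta\nabla f_t+f_tw_t)\,d\pi .
\end{equation}
\item Suppose $\KL\cdot\pi\le I(\cdot|\pi)/(2\alpha)+K_0$. Then $R_t:=\log\int f_t^4d\pi$ satisfies
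\begin{equation}\label{eq:renyi}
R_t'\le-\frac a4R_t+\frac{3a}4K_0+\frac6\beta\|w_t\|_\infty^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The bilinear form $\int\nabla\varphi\cdot(\beta\nabla f+fw_t)d\pi$ is bounded on $H^1(\pi)$. It becomes coercive after adding a multiple of the $L^2(\pi)$ inner product. Lions' theorem \citep[Theorem 10.9]{Brezis} gives a solution of \eqref{eq:weak} in the stated spaces, continuous in $L^2(\pi)$, with initial value $\gamma/\pi$. Testing with its negative part and with the constant $1$ shows that it is a probability density.

By the superposition principle \citep[Theorem 2.5]{Trevisan}, a weakly continuous probability solution of a Fokker--Planck equation with integrable coefficients is the flow of marginals of a solution to the martingale problem. Since $v$ is bounded, Girsanov's theorem shows that this martingale problem has a unique solution. So the solution constructed above is $P_t$. On bounded time intervals, the Girsanov density with respect to the stationary Ornstein--Uhlenbeck process is positive and has all moments. Hence $f_t>0$ almost everywhere, and $\|f_t\|_{L^q(\pi)}$ is locally bounded in $t$ for every $q<\infty$.

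Formula \eqref{eq:chain} is the usual chain rule for variational solutions when $\Phi''$ is bounded and continuous. Apply it to $\Phi_j$, where $\Phi_j''=\Phi''\wedge j$ and $\Phi_j$ agrees with $\Phi$ to first order at $1$. The function $\Phi''(f)f^2|w|^2$ is integrable in $(t,\theta)$ on bounded time intervals. By Young's inequality and monotone convergence, so is $\Phi''(f)|\nabla f|^2$. Dominated convergence now gives \eqref{eq:chain}.

Part 3 follows \citet{VW}. Let $\tilde P=e^{-R}f^4\pi$. By \eqref{eq:chain} and Young's inequality,
\[
R'\le e^{-R}\Big(-6\beta\int f^2|\nabla f|^2d\pi+\frac6\beta\int f^4|w|^2d\pi\Big)\le-\frac{3\beta}8I(\tilde P|\pi)+\frac6\beta\|w\|_\infty^2 .
\]
Jensen's inequality gives $\int\log f\,d\tilde P\ge-\frac13\log\int f^{-3}d\tilde P=R/3$. Therefore $\KL{\tilde P}\pi=4\int\log f\,d\tilde P-R\ge R/3$, and \eqref{eq:renyi} follows.
\end{proof}

\begin{lemma}\label{lem:quartic}
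Let $\mu$ satisfy $LSI(\alpha)$, and let $h=1+u\in H^1(\mu)\cap L^4(\mu)$ be a probability density with respect to $\mu$. Then
\begin{gather}
\int u^4d\mu\le\frac{32}\alpha\int u^2|\nabla u|^2d\mu,\label{eq:P4}\\
\Big|2\KL{h\mu}\mu-\int u^2d\mu\Big|\le\int|u|^3d\mu .\label{eq:cubic}
\end{gather}
Inequality \eqref{eq:cubic} does not require $h\in H^1(\mu)$.
\end{lemma}

\begin{proof}
All real numbers satisfy $(p-q)^2\le2\big|p|p|-q|q|\big|$. Since $u$ has mean zero,
\[
\int u^4d\mu\le\iint(u(\theta)-u(\theta'))^4\mu(d\theta)\mu(d\theta')\le8\Var_\mu(u|u|).
\]
The Poincar\'e inequality gives \eqref{eq:P4}. Next, Taylor's formula gives
\[
2(h\log h-u)-u^2=-2u^3\int_0^1\frac{r(1-r)}{1+ru}\,dr .
\]
Since $1+ru\ge1-r$, the right side is at most $|u|^3$ in absolute value.
\end{proof}

\subsection{Pathwise tracking}

\begin{proof}[{\bf Proof of Theorem \ref{thm:track}}]
Fix $t$, and write $z=(x,y)=Z_t$ and $\mu=\mu^z$. For $s\in[0,t]$, define
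\[
q_s=1\wedge|Z_s-z|^2,\qquad\bar\omega_s=e^{-cs}+\int_0^se^{-c(s-r)}q_r\,dr,\qquad\bar\delta_s=\bar\omega_s+\frac1N .
\]
Then $\bar\omega_t=\omega_t$ and $\bar\delta_s\le C$. Moreover $\bar\omega_r\le e^{c(s-r)}\bar\omega_s$ for $r\le s$. Hence, for a nonnegative absolutely continuous function $p$ and a constant $\eta\ge0$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
p_0\le C,\quad p_s'\le-2cp_s+C(q_s+\bar\omega_s+\eta)\quad\Longrightarrow\quad p_s\le C(\bar\omega_s+\eta).
\end{equation}

{\bf Step 1: The correlation term}. Suppose $N<\infty$, and apply Lemma \ref{lem:calc} to $P^N_s$ with $\pi=\pi^z$. The $i$-th block of $w_s$ is
\[
2\Big(\frac1{N-1}\sum_{j\ne i}\sigma^{X_s}(\theta^j)-Y_s\Big)\nabla\sigma^{X_s}(\theta^i)-2\Big(\frac1N\sum_j\sigma^x(\theta^j)-y\Big)\nabla\sigma^x(\theta^i).
\]
Its norm is at most $C(\sqrt{q_s}+1/N)$, so $\|w_s\|_\infty^2\le C(Nq_s+1)$. Since $\gamma^{\otimes N}/\pi^z\le e^{NC_\ell^2/\beta}$, we have $R_0\le CN$. Lemma \ref{lem:dLSI} and \eqref{eq:renyi} give $R_s\le CN\bar\delta_s$. By Cauchy--Schwarz and the first claim of Lemma \ref{lem:dLSI},
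\[
2\log\int\Big(\frac{dP^N_s}{d\mu^{\otimes N}}\Big)^2d\mu^{\otimes N}\le\log\int\Big(\frac{dP^N_s}{d\mu^{\otimes N}}\Big)^4d\mu^{\otimes N}\le R_s+\frac{3C_\sigma^2}\beta\le CN\bar\delta_s .
\]
Lemma \ref{lem:corr} with $\varphi=\sigma^{X_s}$ yields
\begin{equation}\label{eq:xi}
\|\xi_s\|_{L^2(\nu_s)}\le C\bar\delta_s .
\end{equation}
This is trivially true for $N=\infty$. In both cases $|\xi_s|\le2C_\sigma$.

{\bf Step 2: The free energy}. In this proof only, let $h=\nu_s/\mu$, $u=h-1$ and $J=\ang{\nu_s-\mu,\sigma^x}$. Apply Lemma \ref{lem:calc} to \eqref{eq:nu} with $\pi=\mu$. Then $|w_s|\le4C_\ell C_1$ and $w_s=2J\nabla\sigma^x+r_s$, where
\[
r_s=2(\ang{\nu_s,\sigma^{X_s}}+\xi_s-Y_s)\nabla\sigma^{X_s}-2(\ang{\nu_s,\sigma^x}-y)\nabla\sigma^x .
\]
Assumption \ref{A:sigma} gives
\[
|r_s|\le\min\{L|Z_s-z|,\,4C_\ell C_1\}+2C_1|\xi_s| .
\]
Note that $\cV:=\cV(\nu_s,z)=\beta\nabla\log h+2J\nabla\sigma^x$. We differentiate \eqref{eq:decomp} by means of \eqref{eq:weak} and \eqref{eq:chain}, and then use Young's inequality and \eqref{eq:PL}:
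\begin{equation}\label{eq:Gode}
\frac d{ds}G(\nu_s,z)=-\int\cV\cdot(\cV+r_s)\,d\nu_s\le-aG(\nu_s,z)+\frac12\|r_s\|^2_{L^2(\nu_s)} .
\end{equation}
By \eqref{eq:Falt}, $G(\gamma,z)\le C_\ell^2$. For $N=\infty$, integrating \eqref{eq:Gode} proves \eqref{eq:track3}. In general, \eqref{eq:xi} gives $\|r_s\|^2_{L^2(\nu_s)}\le C(q_s+\bar\omega_s+N^{-2})$. So \eqref{eq:gron} implies
\begin{equation}\label{eq:Gbound}
J^2\le G(\nu_s,z)\le C(\bar\omega_s+N^{-2}).
\end{equation}

{\bf Step 3: The fourth moment}. Put $Q=\int u^4d\mu$ and $\cI=\int u^2|\nabla u|^2d\mu$. By \eqref{eq:renyi} with $K_0=0$, we have $\int h^4d\mu\le C$. Thus $Q\le C$ and $\int u^2h^2d\mu\le C\sqrt Q$. By \eqref{eq:chain} and Young's inequality,
\begin{equation}\label{eq:Qode}
Q'\le-6\beta\cI+\frac6\beta\int u^2h^2|w_s|^2d\mu .
\end{equation}
Since $|w_s|^2\le C(J^2+q_s+\xi_s^2)$, it follows from \eqref{eq:Gbound} that
\[
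Q'\le-6\beta\cI+C\sqrt Q\,(q_s+\bar\delta_s)+C\int u^2h^2\xi_s^2\,d\mu .
\]
We split the last integral at $h=2$. On $\{h\le2\}$ we have $h^4\xi_s^4\le Ch\xi_s^2$. By Cauchy--Schwarz and \eqref{eq:xi}, this part is at most $C\sqrt Q\,\bar\delta_s$.

On $\{h>2\}$ we have $h\le2u$. So the other part is at most $4\int u^4\zeta\,d\mu$, where $\zeta=\xi_s^2\mathbf 1_{\{h>2\}}\in[0,4C_\sigma^2]$. Note that $\int\zeta\,d\mu\le\|\xi_s\|^2_{L^2(\nu_s)}$. For $M>0$, the variational inequality for entropy and the LSI give
\[
\int u^4\zeta\,d\mu\le\frac1M\Ent_\mu(u^4)+\frac QM\log\int e^{M\zeta}d\mu\le\frac8{\alpha M}\cI+e^{4MC_\sigma^2}Q\,\|\xi_s\|^2_{L^2(\nu_s)} .
\]
Choose $M\le C$ large enough that the first term contributes at most $2\beta\cI$ to $Q'$. The second term is at most $C\sqrt Q\,\bar\delta_s$, because $Q$ and $\bar\delta_s$ are bounded. With \eqref{eq:P4}, we obtain
\[
Q'\le-\frac a8Q+C\sqrt Q\,(q_s+\bar\delta_s).
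\]
For $0<\eta\le1$, the function $p=\sqrt{Q+\eta^2}$ therefore satisfies $p'\le-2cp+C(q_s+\bar\delta_s+\eta)$. Applying \eqref{eq:gron} and letting $\eta\downarrow0$ gives $\sqrt Q\le C\bar\delta_s$.

{\bf Step 4: Conclusion}. Take $s=t$. From \eqref{eq:cubic} and $2|u|^3\le u^2+u^4$,
\[
\int u^2d\mu\le4\KL{\nu_t}\mu+Q\le C(\omega_t+N^{-2}).
\]
Together with \eqref{eq:Gbound}, this proves \eqref{eq:track1}. Finally, $h^2\le4u^4$ on $\{h>2\}$, so
\[
\int h^2\xi_t^2\,d\mu\le2\|\xi_t\|^2_{L^2(\nu_t)}+16C_\sigma^2Q\le C\delta_t^2 .
\]
This completes the proof of \eqref{eq:track2}.
\end{proof}

\section{Proofs of Section \ref{sec:mf}}

\subsection{The dual-norm method for dynamic regret}

\begin{proof}[{\bf Proof of Lemma \ref{lem:g}}]
Write $\mu=\mu^z$ and $\psi=\ell D_v\sigma^x+\sigma^xD_v\ell$. Then $D_v\mu^z=-\frac2\beta(\psi-\ang{\mu,\psi})\mu$. The Poincar\'e inequality gives $v^\top gv\le4\Var_\mu\psi/(\alpha\beta^2)$. Differentiating $\ell=\ang{\mu^z,\sigma^x}-y$ yields
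\[
\Big(1+\frac{2s^2}\beta\Big)D_v\ell=\ang{\mu,D_v\sigma^x}-v_y-\frac{2\ell}\beta\Cov_\mu(\sigma^x,D_v\sigma^x).
\]
Hence $s|D_v\ell|\le C_\sigma(C_1+1)+C_\ell C_1$, and $(\Var_\mu\psi)^{1/2}\le3C_\ell C_1+C_\sigma$. This proves the upper bound. The same identity shows that $\ang{\partial_y\mu^z,\sigma^x}=1+\partial_y\ell=2s^2/(\beta+2s^2)$. Testing \eqref{eq:g} with a multiple of $\sigma^x$ gives the lower bound.
\end{proof}

For the rest of this subsection, $2\le N\le\infty$ is arbitrary. Write
\[
\chi_t=\|u_t\|_{L^2(\mu^*_t)},\qquad J_t=\ang{\nu_t-\mu^*_t,\sigma^{X_t}},\qquad G_t=G(\nu_t,Z_t).
\]

\begin{lemma}\label{lem:balance}
For all $t,T\ge0$,
\begin{gather}
\E[\omega_t^2]^{1/2}\le e^{-ct}+C\varepsilon,\label{eq:omega}\\
\Big|\E\int_0^TG_t\,dt-\frac14\E[\mu^*]_T\Big|\le C+C\int_0^T\E[\chi_t(\delta_t+\Lambda_t)]\,dt,\label{eq:balance}\\
\int_0^T\E[\chi_t(\delta_t+\Lambda_t)]\,dt\le C+C\Big(\sqrt\varepsilon+\frac1N\Big)\Big(\varepsilon+\frac1N\Big)T .\label{eq:error}
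\end{gather}
\end{lemma}

\begin{proof}
{\bf Step 1: Moments}. For $s\le t$,
\[
1\wedge|Z_t-Z_s|^4\le8\Big|\int_s^tb_r\,dr\Big|^2+8\Big|\int_s^t\Sigma_r\,dW_r\Big|^4 .
\]
By the Burkholder--Davis--Gundy inequality, the expectation is at most $C\varepsilon^2(t-s)^2$. Minkowski's inequality then gives \eqref{eq:omega}. By Cauchy--Schwarz, \eqref{eq:track1} and \eqref{eq:omega},
\[
\E[\chi_t(\delta_t+\Lambda_t)]\le C\Big(e^{-ct/2}+\sqrt\varepsilon+\frac1N\Big)\Big(e^{-ct}+\varepsilon+\frac1N\Big).
\]
The cross terms $e^{-ct/2}\varepsilon$ and $e^{-ct}\sqrt\varepsilon$ are each at most $e^{-3ct/2}+\varepsilon^{3/2}$. Integration gives \eqref{eq:error}.

{\bf Step 2: The dual norm}. Let $\bH$ be $H^1(\gamma)$ modulo constants, with norm $\|\nabla f\|_{L^2(\gamma)}$. By the Poincar\'e inequality, a signed measure $k\gamma$ of mass zero defines an element of $\bH^*$ with norm at most $C\|k\|_{L^2(\gamma)}$. Define $K(z):\bH\to\bH^*$ by
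\[
\ang{K(z)f,\varphi}=\int\nabla f\cdot\nabla\varphi\,d\mu^z .
\]
By part 2 of Lemma \ref{lem:eq}, these symmetric operators are uniformly bounded and coercive. By dominated convergence, $K$ is $C^2$ in the strong operator topology, and its first two directional derivatives are bounded by $C$. The same is true of $A(z):=K(z)^{-1}$, since $D_vA=-A(D_vK)A$. Likewise, $z\mapsto\mu^z-\gamma\in\bH^*$ is $C^2$ with bounded derivatives.

Set
\[
V(\nu,z):=\tfrac12\ang{\eta,A(z)\eta},\qquad\eta=\nu-\mu^z .
\]
With primes denoting $D_v$,
\begin{align*}
V'&=-\ang{\mu',A\eta}+\tfrac12\ang{\eta,A'\eta},\\
V''&=\ang{\mu',A\mu'}-\ang{\mu'',A\eta}-2\ang{\mu',A'\eta}+\tfrac12\ang{\eta,A''\eta}.
\end{align*}
By \eqref{eq:g}, $\ang{\mu',A\mu'}=v^\top g(z)v$. At the point $(\nu_t,Z_t)$, we have $\|\eta\|_{\bH^*}\le C\chi_t\le C$. Hence, at that point,
\begin{equation}\label{eq:Vder}
0\le V\le C,\qquad|V'|\le C\chi_t|v|,\qquad|V''-v^\top g(Z_t)v|\le C\chi_t|v|^2 .
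\end{equation}

{\bf Step 3: The effect of training}. The flux $(\beta\nabla f+fw)\pi$ in \eqref{eq:weak} does not depend on the choice of $\pi$. At time $t$ we may therefore take $\pi=\mu^*_t$, for which $w_t=2(J_t+\xi_t)\nabla\sigma^{X_t}$. By \eqref{eq:track2},
\[
\|J_tu_t+(1+u_t)\xi_t\|_{L^2(\mu^*_t)}\le C_\sigma\chi_t^2+C\delta_t\le C\delta_t .
\]
Thus, for almost every $t$ and all $\varphi\in\bH$,
\begin{equation}\label{eq:lin}
\ang{\partial_t\nu_t,\varphi}=-\int\nabla\varphi\cdot\nabla\big(\beta u_t+2J_t\sigma^{X_t}\big)\,d\mu^*_t+O(\delta_t\|\varphi\|_\bH).
\end{equation}
Take $\varphi=\phi_t:=A(Z_t)(\nu_t-\mu^*_t)$, the derivative of $V$ in its first argument. It satisfies $\|\phi_t\|_\bH\le C\chi_t$, and $\int\nabla\phi_t\cdot\nabla f\,d\mu^*_t=\int fu_t\,d\mu^*_t$ for all $f\in\bH$. Therefore
\begin{equation}\label{eq:Vtime}
\ang{\partial_t\nu_t,\phi_t}=-\beta\chi_t^2-2J_t^2+O(\chi_t\delta_t)=-2G_t+O(\chi_t\delta_t).
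\end{equation}
The last equality uses \eqref{eq:decomp}, \eqref{eq:cubic} and $\int|u_t|^3d\mu^*_t\le\chi_t\|u_t\|^2_{L^4(\mu^*_t)}\le C\chi_t\delta_t$.

{\bf Step 4: It\^o's formula}. The process $\nu_t-\gamma$ is adapted, and its paths are absolutely continuous in $\bH^*$ by Lemma \ref{lem:calc}. The function $V$ is continuously Fr\'echet differentiable in this argument, and its first two $z$-derivatives are jointly continuous. It\^o's formula therefore applies. By \eqref{eq:Vder} and \eqref{eq:Vtime},
\[
dV(\nu_t,Z_t)=-2G_t\,dt+\tfrac12\,d[\mu^*]_t+O\big(\chi_t(\delta_t+\Lambda_t)\big)dt+(D_zV)^\top\Sigma_t\,dW_t .
\]
The stochastic integral is a martingale, because $D_zV$ is bounded and $\E|\Sigma_t|^2\le\varepsilon$. We integrate, take expectations and use $0\le V\le C$ to obtain \eqref{eq:balance}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
We have $\E|Z_t-Z_s|^2\le2\varepsilon(t-s)+2\varepsilon^2(t-s)^2$. Inserting this into \eqref{eq:track3} and integrating gives \eqref{eq:explicit}. Estimate \eqref{eq:main} is the combination of \eqref{eq:balance} and \eqref{eq:error} for $N=\infty$.
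\end{proof}

\subsection{Lower bounds}

\begin{proof}[{\bf Proof of Proposition \ref{prop:linear}}]
Take $N=\infty$. By H\"older's inequality, Pinsker's inequality and \eqref{eq:track2},
\[
\chi_t^2\le\|u_t\|_{L^1(\mu^*_t)}^{2/3}\|u_t\|_{L^4(\mu^*_t)}^{4/3}\le CG_t^{1/3}.
\]
Hence $\E[\chi_t(\delta_t+\Lambda_t)]\le C(1+\varepsilon)(\E G_t)^{1/6}$. Since $G_t\le C$, we also have $\E G_t\le C(\E G_t)^{1/6}$. Insert both bounds into \eqref{eq:balance}, and apply Jensen's inequality in $t$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:exp}}]
Write $\mu^x$ for $\mu^{(x,-3)}$ and $g(x)$ for $g_{xx}(x,-3)$. The function $g$ is continuous and $2\pi$-periodic. Let $\bar g$ be its mean over a period. The law of $X_t$ modulo $2\pi$ converges to the uniform law, so $\E[\mu^*]_T/T\to\varepsilon\bar g$. By \eqref{eq:main}, the limit in the statement equals $\bar g/4$.

We have $\mu^x\propto e^{-H/\beta}$ with $H=\theta^2/2+2\ell\sigma^x$. Since $|\sigma|\le2$, the residual satisfies $\ell\ge1$. For $|\theta|\le0.1$ we have $\sigma^x\ge0.89$, so $H\ge1.78\,\ell$. On one of the two intervals $\pm[1,1.1]$ we have $\sin x\tanh\theta\le0$, so $H\le0.605+0.74\,\ell$ there. The two bounds differ by more than $0.4$. Hence, for every $x$,
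\[
\mu^x([-0.1,0.1])\le2e^{-0.4/\beta}.
\]
Let $f(\theta)=\max\{-1,\min\{1,10\theta\}\}$ and $M(x)=\ang{\mu^x,f}$. By \eqref{eq:g},
\[
g(x)\ge\frac{e^{0.4/\beta}}{200}M'(x)^2 .
\]
By symmetry, $M(0)=0$. For $x=\pi/2$ and $\theta\ge0.1$, we have $\mu^x(\theta)/\mu^x(-\theta)\le e^{-4\tanh(0.1)/\beta}$. So $M(\pi/2)\le-1/2$ for small $\beta$. Cauchy--Schwarz gives $\int_0^{\pi/2}M'(x)^2dx\ge1/(2\pi)$. It follows that $\bar g/4\ge e^{0.4/\beta}/(3200\pi^2)$, which exceeds $e^{1/(3\beta)}$ for small $\beta$.
\end{proof}

\subsection{The dual-norm method for static regret}

\begin{proof}[{\bf Proof of Theorem \ref{thm:static}}]
Lemma 4.1 of BHZ, whose proof needs no more than Assumption \ref{A:sigma}, states that $\rho^*$ exists, is unique and satisfies
\[
\rho^*\propto e^{-\bar v/\beta}\gamma,\qquad\bar v=\frac2T\int_0^T(\ang{\rho^*,\sigma^{X_t}}-Y_t)\,\sigma^{X_t}dt .
\]
The oscillation of $\bar v/\beta$ is at most $C_{osc}$. So $\rho^*$ satisfies $LSI(\alpha)$, and $|\gamma/\rho^*-1|\le\varkappa$. In this proof, let
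\[
u=\frac{\rho_t}{\rho^*}-1,\qquad\chi^2=\int u^2d\rho^*,\qquad Q=\int u^4d\rho^*,\qquad\zeta=2(\ang{\rho_t,\sigma^{X_t}}-Y_t)\sigma^{X_t}-\bar v .
\]
Lemma \ref{lem:calc} applies with $\pi=\rho^*$ and $w=\nabla\zeta$. By hypothesis, $|w|\le4C_\ell C_1\le\beta\sqrt\alpha/16$.

First, convexity of the square and \eqref{eq:cubic} give
\begin{equation}\label{eq:s1}
F(\rho_t,Z_t)-F(\rho^*,Z_t)\le\int\zeta u\,d\rho^*+\beta\KL{\rho_t}{\rho^*}\le\int\zeta u\,d\rho^*+\frac{3\beta}4\chi^2+\frac\beta4Q .
\end{equation}
Second, let $\phi\in\bH$ solve $\int\nabla\phi\cdot\nabla f\,d\rho^*=\int fu\,d\rho^*$ for all $f\in\bH$, and set $V=\frac12\int|\nabla\phi|^2d\rho^*$. The Poincar\'e inequality gives $2V\le\chi^2/\alpha$. By \eqref{eq:weak},
\begin{equation}\label{eq:s2}
\frac{dV}{dt}=-\beta\chi^2-\int\zeta u\,d\rho^*-\int u\,\nabla\phi\cdot w\,d\rho^*\le-\frac{15\beta}{16}\chi^2-\int\zeta u\,d\rho^* .
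\end{equation}
Third, the computation in \eqref{eq:Qode}, together with \eqref{eq:P4} and $(1+u)^2\le2+2u^2$, gives $Q'\le-\frac{3a}{16}Q+\frac{3a}{64}(\chi^2+Q)$. Equivalently,
\begin{equation}\label{eq:s3}
\frac2\alpha\frac{dQ}{dt}\le-\frac{9\beta}{32}Q+\frac{3\beta}{32}\chi^2 .
\end{equation}
Adding \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}, we find
\[
F(\rho_t,Z_t)-F(\rho^*,Z_t)+\frac d{dt}\Big(V+\frac2\alpha Q\Big)\le-\frac{3\beta}{32}\chi^2-\frac\beta{32}Q\le0 .
\]
The regret is thus at most the initial value of $V+2Q/\alpha$, which is at most $(\varkappa^2+4\varkappa^4)/(2\alpha)$.
\end{proof}

\section{Proofs of Section \ref{sec:part}}

\subsection{Marginal-law regret}

\begin{proof}[{\bf Proof of Theorem \ref{thm:particle}}]
The bound \eqref{eq:lawupper} follows from \eqref{eq:track1} and \eqref{eq:omega}. The bound \eqref{eq:lawsharp} follows from \eqref{eq:balance} and \eqref{eq:error}.
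\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:N2}}]
Let $\mu=\mu^z$ and $s_i=\sigma^x(\theta^i)-\ang{\mu,\sigma^x}$. For constant data, \eqref{eq:particle} is the reversible Langevin diffusion with invariant law
\[
\Pi=\Xi^{-1}\exp\Big(-\frac1{\beta(N-1)}\sum_{i\ne j}s_is_j\Big)\mu^{\otimes N}.
\]
Since $\sum_{i\ne j}s_is_j\ge-4NC_\sigma^2$, we have $\Xi\le e^{8C_\sigma^2/\beta}$. For fixed $N$, the measure $\Pi$ is a bounded perturbation of a Gaussian and satisfies an LSI. Hence $P^N_t\to\Pi$ in total variation.

Let $S=\sum_{j\ge2}s_j$. The first marginal of $\Pi$ has density $\Psi(s_1)$ with respect to $\mu$, where
\[
\Psi(r)=\Xi^{-1}\int\exp\Big(-\frac{2rS+S^2-\sum_{j\ge2}s_j^2}{\beta(N-1)}\Big)d\mu^{\otimes(N-1)} .
\]
Put $\bar S=S/\sqrt{N-1}$. For $|r|\le2C_\sigma$,
\[
\Psi''(r)\ge\frac{4e^{-16C_\sigma^2/\beta}}{\beta^2(N-1)}\int\bar S^2e^{-\bar S^2/\beta}d\mu^{\otimes(N-1)} .
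\]
The integral is positive for each $N$, and it has a positive limit by the central limit theorem. So $\Psi''\ge2c_1/N$ for some $c_1>0$ independent of $N$.

The function $\sigma^x$ is continuous and nonconstant, and $\mu$ has a positive density. Hence there are $\iota>0$ and three subintervals of $[-2C_\sigma,2C_\sigma]$, at mutual distance at least $\iota$, each of which contains $s_1$ with $\mu$-probability at least $\iota$. Pick a point $r_k$ in each. The second divided difference of $\Psi-1$ at these points is at least $c_1/N$ and at most $\iota^{-2}\sum_k|\Psi(r_k)-1|$. Averaging each $r_k$ over the law of $s_1$ conditioned on its interval gives
\[
\int|\Psi(s_1)-1|\,d\mu\ge\frac{\iota^3c_1}N .
\]
By \eqref{eq:decomp} and Pinsker's inequality, $\liminf_{t\to\infty}G(\rho^{1,N}_t,z)\ge\beta\iota^6c_1^2/(2N^2)$. Averaging in time proves the claim.
\end{proof}

\subsection{Empirical regret without entropy}

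\begin{proof}[{\bf Proof of Theorem \ref{thm:emp}}]
We use the notation of Lemma \ref{lem:balance}. Let $f^z$ be the function $2\ell(z)\sigma^x+\frac\lambda2|\theta|^2$ minus its $\mu^z$-mean. Expanding the square gives
\begin{equation}\label{eq:Usplit}
\E_BU(\hat\rho^N_t,Z_t)-U(\mu^*_t,Z_t)=\Var_B\ang{\hat\rho^N_t,\sigma^{X_t}}+J_t^2+\ang{\nu_t,f^{Z_t}} .
\end{equation}
By exchangeability, the variance is at most $C_\sigma^2/N+|\ang{\nu_t,\xi_t\sigma^{X_t}}|$. By Theorem \ref{thm:track}, the first two terms on the right of \eqref{eq:Usplit} are $O(\delta_t)$.

For the third term we solve a Poisson equation for the linearized dynamics. Let $s^z=\sigma^x-\ang{\mu^z,\sigma^x}$, and define
\[
k^z=\frac1\beta\Big(f^z-\frac{2\ang{\mu^z,f^zs^z}}{\beta+2\ang{\mu^z,(s^z)^2}}\,s^z\Big),\qquad\psi^z=A(z)(k^z\mu^z)\in\bH .
\]
The function $k^z$ has $\mu^z$-mean zero and satisfies $\beta k^z+2\ang{\mu^z,k^z\sigma^x}s^z=f^z$. Since $\Var_\gamma(\frac\lambda2|\theta|^2)=\beta^2d/2$, part 2 of Lemma \ref{lem:eq} shows that $z\mapsto k^z\mu^z/\gamma\in L^2(\gamma)$ is $C^2$. This map and its first two derivatives along unit vectors are bounded by $C\sqrt d$. The same holds for $z\mapsto\psi^z\in\bH$. By \eqref{eq:lin},
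\[
\ang{\partial_t\nu_t,\psi^{Z_t}}=-\int k^{Z_t}\big(\beta u_t+2J_t\sigma^{X_t}\big)d\mu^*_t+O(\sqrt d\,\delta_t)=-\ang{\nu_t,f^{Z_t}}+O(\sqrt d\,\delta_t).
\]
The function $(\nu,z)\mapsto\ang{\nu-\mu^z,\psi^z}$ and its first two $z$-derivatives along unit vectors are $O(\sqrt d)$ at $(\nu_t,Z_t)$. Applying It\^o's formula to it, as in Step 4 of the proof of Lemma \ref{lem:balance}, gives
\[
\Big|\E\int_0^T\ang{\nu_t,f^{Z_t}}\,dt\Big|\le C\sqrt d\,\Big(1+\int_0^T\E[\delta_t+\Lambda_t]\,dt\Big).
\]
The theorem now follows from \eqref{eq:Usplit}, \eqref{eq:omega} and $\E\Lambda_t\le\varepsilon$.
\end{proof}

\end{document}
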